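# The Price of Plug-and-Play Robustness in Structured Regression with the L₂ Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness can be obtained by repeatedly calling a non-robust structured regression solver. We consider Gaussian covariates, noise level $\sigma$, contamination fraction $\varepsilon$, and an arbitrary convex constraint of statistical dimension $d$. If only responses are contaminated and $\varepsilon\le0.349$, the L₂ criterion with jointly estimated precision has no spurious stationary points, and block descent reaches statistical accuracy geometrically fast from every starting value. This fails for $\varepsilon>0.354$, and for every $\varepsilon>0$ if the precision is fixed. If covariates are also contaminated and the ambient dimension is large, the best error attainable by any method making $T$ solver calls is of order
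$$\sigma\Big\{\sqrt{d/n}+\varepsilon\sqrt{d\log(e/\varepsilon)/\log T}\Big\}.$$
This holds for budgets from polynomial to exponential, provided the factor in braces is small. When the factor is large, every such method breaks down. The lower bound requires no complexity assumption.

## 1 Introduction

Least squares solvers are available for a wide range of structural constraints, but their output can be ruined by outliers. Chi and Chi (2022) proposed a general remedy based on the L₂E method of Scott (2001). Their algorithm alternates between updating a precision parameter and passing pseudo-observations to an existing solver. They prove that its limit points are stationary, and they argue that it copes with outliers in both the response and the covariates.

Two questions remain. Is a stationary point of this nonconvex criterion a good estimate? And can this method, or any other, make an arbitrary convex solver robust at a moderate cost? We answer both for Gaussian covariates. Our contributions are as follows.

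1) With up to 34.9% of the responses contaminated, every stationary point is accurate, under every convex constraint. Block descent needs no robust starting value (Theorem 1).

2) Estimating the precision is essential for this conclusion, and the threshold 0.349 is within 0.005 of the best possible (Proposition 2).

3) With a fixed fraction of contaminated covariates, every plug-and-play method needs exponentially many calls in the worst case. This holds even if the solver can minimize any convex function over the constraint set (Theorem 3).

4) A screening algorithm that uses only projections matches the lower bound up to absolute constants (Theorem 4). Its exponent is $\varepsilon^2\log(1/\varepsilon)\,d$, compared with $\varepsilon d$ for classical subsampling.

Section 2 sets up the problem, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the supplementary material that follows.

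### 1.1 Related work

The L₂ criterion belongs to the density power divergence family of Basu et al. (1998), whose breakdown calculation for the normal model already contains the constant $1/(2\sqrt2)\approx0.354$. Liu, Chi and Lange (2023) gave a faster algorithm for structured L₂E regression. Two other lines of work are close to ours.

#### 1.1.1 Stationary points of redescending losses

Loh (2017) controls stationary points near the truth and reaches them from a convex initial fit. Hammouda et al. (2024) also use local convexity and two stages for the Welsch loss, which is the L₂ criterion at a fixed precision. Mei et al. (2018) and Zhang et al. (2019) control all stationary points in a bounded ball. The latter allow contaminated responses, but their error bound for the Welsch loss grows exponentially with the squared radius of the ball.

Theorem 1 needs no ball and no initial fit, and it has an explicit, nearly sharp contamination threshold. A classical analogue is the unimodality of the joint location–scale Cauchy likelihood (Copas, 1975). Our use of tangent cones to analyze projected steps follows Oymak et al. (2018).

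The new content of Theorem 1 is the global landscape. Comparable error rates are known for convex losses (Dalalyan and Thompson, 2019; Chinot, 2020). Diakonikolas et al. (2026) study the optimal rates and computational barriers for contaminated responses.

#### 1.1.2 The cost of contaminated covariates

The classical black-box method fits many random subsamples (Fischler and Bolles, 1981). Efficient methods for structured problems use more than a solver. Examples are a semidefinite relaxation for sparsity (Balakrishnan et al., 2017) and an oracle that approximately maximizes quadratic forms over the constraint set (Neykov, 2025).

Existing lower bounds of this kind rest on a complexity conjecture (Hardt and Moitra, 2013) or restrict access to the data (Diakonikolas et al., 2019). Steinke and Steinke (2025) obtain a trade-off between accuracy and calls for privately evaluating an arbitrary black-box statistic. Our lower bound allows unlimited computation on the data, and our black box is an exact convex solver.

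The proof combines two known devices. One is a ball with a hidden spike, used by Brieden et al. (2001) for the problem of approximating a diameter. The other is moment matching along a hidden direction (Diakonikolas et al., 2017, 2019). In the upper bound, filtering the covariates before a classical robust fit follows Pensia et al. (2020). Searching small subsets to trade time for accuracy appears, for subsets of coordinates, in Ding et al. (2019).

## 2 Structured regression with the L₂ criterion

Let $\mathcal C\subset\mathbb R^p$ be closed and convex, with Euclidean projection $\mathcal P_{\mathcal C}$. Given observations $(x_i,y_i)$ for $1\le i\le n$, let $X$ be the design matrix and put $r_i=y_i-x_i^\top\beta$. The L₂ criterion is
$$h(\beta,\tau)=\sqrt{\frac2\pi}\;\tau\Big\{\kappa-\frac1n\sum_{i=1}^ne^{-\tau^2r_i^2/2}\Big\},\qquad \kappa=\frac1{2\sqrt2},$$
for $\beta\in\mathcal C$ and $\tau>0$. Define
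$$\psi(t)=te^{-t^2/2},\qquad\chi(t)=\psi'(t)=(1-t^2)e^{-t^2/2},\qquad G(\beta,\tau)=\frac1{n\tau}\sum_{i=1}^n\psi(\tau r_i)x_i .$$
Then $\nabla_\beta h=-\sqrt{2/\pi}\,\tau^3G$, and $\partial_\tau h=0$ is equivalent to
$$\frac1n\sum_{i=1}^n\chi(\tau r_i)=\kappa. \tag{1}$$
A pair $(\beta,\tau)$ is *stationary* if (1) holds and $G^\top(\beta'-\beta)\le0$ for all $\beta'\in\mathcal C$.

### 2.1 Regression and contamination models

The clean observations are independent and satisfy
$$y_i=x_i^\top\beta_0+\sigma z_i,\qquad (z_i,x_i)\sim N(0,I_{1+p}),\qquad\beta_0\in\mathcal C,\quad\sigma>0 .$$
We consider two kinds of contamination.

* **Response contamination.** A set $O$ of $\varepsilon n$ indices is chosen independently of the clean data. The responses in $O$ are replaced by arbitrary values, which may depend on all the data.
* **Full contamination.** An adversary inspects the data and replaces at most $\varepsilon n$ pairs $(x_i,y_i)$.

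Let $\mathcal U$ be the intersection of the unit ball with the closed cone generated by $\mathcal C-\beta_0$. The Gaussian width of a set $V$ is $w(V)=\mathbb E\sup_{u\in V}g^\top u$, where $g$ is standard normal. We say that $(\mathcal C,\beta_0)$ has *dimension at most* $d$, where $d\ge1$, if $w(\mathcal U)^2\le d$. On clean data with $n\gtrsim d$, constrained least squares then has error $O(\sigma\sqrt{d/n})$, whatever the value of $p$.

Throughout, $c$ and $K$ denote small and large positive absolute constants, whose values may change between occurrences.

## 3 Guarantees and limits for the computational framework

### 3.1 Block descent with contaminated responses

**Algorithm 1.** Choose any $\beta^{(0)}\in\mathcal C$ and a step size $0<\eta\le3/2$. For $k=0,1,\dots$, compute

1. $\tau^{(k)}\in\arg\min_{\tau>0}h(\beta^{(k)},\tau)$, or any other positive root of (1);
2. $\beta^{(k+1)}=\mathcal P_{\mathcal C}\{\beta^{(k)}+\eta\,G(\beta^{(k)},\tau^{(k)})\}$.

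This is the algorithm of Chi and Chi with one coefficient step per cycle and an exact, unconstrained precision step. Their step size corresponds to $\eta=n/\|X\|_{\rm op}^2$, which is at most $3/2$ with probability at least $1-e^{-cn}$.

**Theorem 1.** *Assume response contamination with $\varepsilon\le0.349$, dimension at most $d$, and $n\ge Kd$. With probability at least $1-Ke^{-d}$, the following hold simultaneously for all values of the contaminated responses.*

*(a) The criterion has a global minimizer, and $h(\beta,\cdot)$ has a minimizer for every $\beta\in\mathcal C$.*

*(b) For every starting value and every $k$,*
$$\|\beta^{(k)}-\beta_0\|\le(1-c\eta)^k\|\beta^{(0)}-\beta_0\|+K\sigma\big(\sqrt{d/n}+\varepsilon\big).$$

*(c) Every stationary point satisfies*
$$\|\beta-\beta_0\|\le K\sigma\big(\sqrt{d/n}+\varepsilon\big),\qquad c\le\tau\sigma\le K.$$

*(d) Let $M\ge0$ be fixed in advance. If $|y_i-x_i^\top\beta_0|\ge M\sigma$ for all $i\in O$, then $\varepsilon$ can be replaced by $\varepsilon e^{-cM^2}$ in (c).*

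Thus the L₂E discards gross outliers, as a redescending estimator should, without acquiring distant local minima. The next result shows what this depends on.

**Proposition 2.** *Let $\mathcal C=\mathbb R^p$ and $0<\varepsilon<1/2$. For $i\in O$ let $y_i=x_i^\top\beta_1+\sigma z_i$, where $\beta_1=\beta_0+\lambda e_1$. Consider either*

*(a) the function $h(\cdot,\tau)$ for a fixed $\tau>0$, or*

*(b) the joint criterion $h$, with $\varepsilon>\kappa$.*

*Suppose $n/p$ is large enough, depending on $\varepsilon$ and, in case (a), on $\tau\sigma$. Then with probability at least $1-2e^{-p}$, for all sufficiently large $\lambda$ there is a local minimizer with $\|\beta-\beta_1\|<\sigma$.*

### 3.2 Robustifying a solver against contaminated covariates

A *solver call* submits a closed convex function $F:\mathbb R^p\to(-\infty,\infty]$ and receives its minimizer over $\mathcal C$, with ties broken by least norm. This includes projection, least absolute deviations, and weighted least squares with any design and any pseudo-responses.

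A *wrapper* is a possibly randomized estimator that learns about $\mathcal C$ only through solver calls. It may know $d,\varepsilon,\sigma$, choose its calls adaptively, and perform unlimited computation between them. For a budget of $T\ge2$ calls, put
$$\gamma=\sqrt{\frac dn}+\Gamma,\qquad\Gamma=\varepsilon\sqrt{\frac{d\log(e/\varepsilon)}{\log T}} .$$
We normalize $\|\beta_0\|\le1$, so the trivial estimate $0$ has error at most $1$.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, $0<\sigma\le1$, $K\log T\le d\le n$ and $p\ge K(n/\varepsilon)^2$. For every wrapper making at most $T$ calls, there is a fully contaminated problem of dimension at most $d$ on which, with probability at least $1/2$,*
$$\|\hat\beta-\beta_0\|\ge c\min(1,\sigma\gamma).$$
*If $\gamma\ge K$, the right side can be replaced by $1/2$, however small $\sigma$ is.*

In the construction behind the term $\Gamma$, the outliers are independent draws from a fixed distribution, placed at random positions. The set $\mathcal C$ is the unit ball of a norm, and the bound still holds if calls to the proximal map of any multiple of that norm are allowed.

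We next give a matching algorithm. Set
$$m=\min(n,\lceil d/\varepsilon^2\rceil),\quad\Lambda=\log(em/d),\quad t=\tfrac12\log T,\quad M_j=K_0\sqrt{d/j+\Lambda},$$
where $K_0$ is a large absolute constant.

**Algorithm 2.** Keep a uniformly random set of $m$ observations, and discard those with $\|x_i\|>L:=3\sqrt{p+n}$. Call the remaining index set $I_0$. Set $\beta=\mathcal P_{\mathcal C}(0)$ and $r=1$. Repeat the following $2n$ times, then return $\beta$.

1. Set $I=I_0$ and $U=\{u:\|u\|\le1,\ \beta+ru\in\mathcal C\}$.
2. For each integer $1\le j\le\min(t,|I|)$ and each sign $\varsigma=\pm1$, draw $\lceil ne^t\rceil$ independent uniform $j$-subsets $J\subset I$. For each, maximize $\min_{i\in J}\varsigma x_i^\top u$ over $u\in U$. As soon as a value of at least $M_j$ is found, delete $J$ from $I$ and restart this step.
3. Minimize $F(u)=(mr)^{-1}\sum_{i\in I}|y_i-x_i^\top(\beta+ru)|$ over $U$. Replace $\beta$ by $\beta+ru$ and $r$ by $r/2$.

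Each optimization is convex. It is solved to accuracy $n^{-1/2}$ by projected subgradient steps.

**Theorem 4.** *Assume full contamination, dimension at most $d$, $\|\beta_0\|\le1$ and $\sigma\ge2^{-n}$. Suppose $K\log(np)\le\log T\le d$ and $\gamma\le c$. Then Algorithm 2 uses at most $T$ projections onto $\mathcal C$ and, with probability at least $9/10$,*
$$\|\hat\beta-\beta_0\|\le K\sigma\gamma .$$

The algorithm does not use $\sigma$. Together, Theorems 3 and 4 identify the optimal error as $\sigma\gamma$, up to constants, when $p\ge K(n/\varepsilon)^2$, $K\log p\le\log T\le cd$ and $\gamma\le c$.

### 3.3 Algorithmic intuition

At a fixed precision, a distant fit gives almost no weight to the clean data, so a small cluster of outliers can trap it. Equation (1) prevents this. Since $\chi(t)\le e^{-t^2/2}$, it forces the average weight to be at least $\kappa$. When $\varepsilon<\kappa$, some of that weight must fall on clean observations.

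An outlier can supply nearly full weight only by having a nearly zero residual, and then it exerts almost no pull on the fit. The inequality $\psi^2\le\frac23(1-\chi)$ quantifies this conflict.

Contaminated covariates act differently. On clean data, $X^\top y$ is correlated enough with $\beta_0$ for the solver to locate the relevant part of $\mathcal C$. Leverage points can cancel the conditional mean of $x$ given $y$ exactly. In high dimension the wrapper then has no useful direction to offer the solver, and it must guess one.

### 3.4 Practical considerations

The largest contamination fraction that a wrapper can tolerate in the worst case is determined by
$$\varepsilon^2\log(e/\varepsilon)\asymp\frac{\log T}{d}.$$
For a budget polynomial in $p$, this fraction tends to zero when $d/\log p\to\infty$. Restarts, annealing, reweighting and filtering do not avoid this limit as long as they reach $\mathcal C$ only through the solver.

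Subsampling is nevertheless far from optimal. Finding a clean subsample of size $d$ takes about $(1-\varepsilon)^{-d}$ draws. At $\varepsilon=d^{-1/2}$ this is at least $e^{\sqrt d}$, whereas Algorithm 2 attains error $O(\sigma)$ with polynomially many projections.

## 4 Examples

**Multiple linear regression.** For $\mathcal C=\mathbb R^p$ we may take $d=p$. Stationarity is preserved by linear reparametrization. Theorem 1(c) therefore also holds for $N(0,\Sigma)$ covariates with any unknown nonsingular $\Sigma$, with error measured by $\|\Sigma^{1/2}(\beta-\beta_0)\|$.

**Isotonic coefficients.** Let $\mathcal C$ be the monotone cone, and suppose $\beta_0$ has $k$ constant pieces. We may take $d=k\log(ep/k)$ (Bellec, 2018). With $\eta=1$, logarithmically many calls to an isotonic regression solver reach the accuracy in Theorem 1.

**Sparse regression.** Let $\beta_0$ have $k$ nonzero entries, and let $\mathcal C$ be the $\ell_1$ ball of radius $\|\beta_0\|_1$. We may take $d=Kk\log(ep/k)$ (Chandrasekaran et al., 2012), and Theorems 1 and 4 apply. Theorem 3 is a worst case over constraints and does not say that this particular one is hard.

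## 5 Discussion

For contaminated responses, plug-and-play robustification works, and estimating the precision is what makes the L₂ criterion tractable. For contaminated covariates, an efficient general method must use information about the constraint that a convex solver does not supply.

Our positive results assume Gaussian covariates and a constraint rather than a penalty. They do not cover the identity designs of shape-restricted curve fitting. We have not optimized the absolute constants, and Algorithm 2 is intended to establish a rate rather than to be used as written.

Two gaps remain. The exact landscape threshold lies between $0.349$ and $\kappa$. The condition $p\ge K(n/\varepsilon)^2$ in Theorem 3 may be improvable, although some such condition is necessary, because for $n\gg p$ a wrapper can ignore the solver.

## Supplementary material

### A. Proof of Theorem 1

**Lemma 5.** *Let $g_1,\dots,g_n$ be independent standard normal vectors, let $I\subset\{1,\dots,n\}$ be fixed, and let $1\le d\le n$. Suppose $V$ contains $0$, lies in the ball of radius $R$, and has $w(V)\le R\sqrt d$. Let $f_1,f_2$ be $R$-Lipschitz with $|f_j(0)|\le R$. With probability at least $1-2e^{-d}$,*
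$$\sup_{\theta,\theta'\in V}\Big|\frac1n\sum_{i\in I}\big\{f_1(\theta^\top g_i)f_2(\theta'^\top g_i)-\mathbb Ef_1(\theta^\top g_i)f_2(\theta'^\top g_i)\big\}\Big|\le K_R\sqrt{d/n},$$
*where $K_R$ depends only on $R$.*

*Proof.* We use the following bound (Dirksen, 2015, Theorem 5.5). Suppose a function class has $\psi_2$-radius $A$ and Talagrand functional $\gamma_2$ in the $\psi_2$ metric. For $l$ independent observations $\xi_i$ and $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_f\Big|\sum_{i=1}^l\{f^2(\xi_i)-\mathbb Ef^2(\xi_i)\}\Big|\le K\big\{\gamma_2^2+\sqrt l\,A\gamma_2+A^2(\sqrt{lx}+x)\big\}.$$
Apply this with $x=d$ to the two classes $f_1(\theta^\top g)\pm f_2(\theta'^\top g)$. Their radii are at most $K_R$. Their $\psi_2$ increments are at most $K_R$ times the Euclidean increments of $(\theta,\theta')$, so the majorizing measure theorem gives $\gamma_2\le K_R\sqrt d$. Polarization completes the proof. ∎

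Condition on $O$. Put $\nu=\sqrt{d/n}$, which we may take as small as needed. For $\beta\in\mathcal C$ and $\tau>0$, write
$$\Delta=\beta-\beta_0,\quad S=\sqrt{\sigma^2+\|\Delta\|^2},\quad s=\tau S,\quad b=(1+s^2)^{-1/2},\quad a=(1-\varepsilon)b^3 .$$
For $i\notin O$ we have $\tau r_i\sim N(0,s^2)$. Hence $\mathbb Ee^{-\tau^2r_i^2/2}=b$ and $\mathbb E\chi(\tau r_i)=b^3$. Gaussian integration by parts gives $\mathbb E\psi(\tau r_i)x_i=-b^3\tau\Delta$.

Apply Lemma 5 with $g_i=(z_i,-x_i)$ and $V=1000([0,1]\times\mathcal U)$. With probability at least $1-Ke^{-d}$, the following hold for all $u\in\mathcal U$ and all $(\beta,\tau)$ with $s\le1000$:
$$\frac1n\sum_{i\notin O}e^{-\tau^2r_i^2/2}\le b+K\nu,\qquad\Big|\frac1n\sum_{i\notin O}\chi(\tau r_i)-a\Big|\le K\nu,\tag{2}$$
$$\frac1n\sum_{i\notin O}\psi(\tau r_i)x_i^\top u\le-a\tau\Delta^\top u+K\nu,\tag{3}$$
$$\frac1n\sum_{i\in O}|x_i^\top u|\le\varepsilon\sqrt{2/\pi}+K\nu,\qquad\frac1n\sum_{i\in O}(x_i^\top u)^2\le\varepsilon+K\nu.\tag{4}$$
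This event does not involve the contaminated responses. We work on it from now on.

**Step 1: the precision tracks the error.** The first sum in (2) decreases in $\tau$. Therefore, whenever $s\ge1000$,
$$\frac1n\sum_{i=1}^n\chi(\tau r_i)\le0.349+0.001+K\nu<\kappa .$$
So $\partial_\tau h>0$ for $s\ge1000$, while $\partial_\tau h<0$ near $\tau=0$. Thus $h(\beta,\cdot)$ has a minimizer, its minimum is negative, and every root of (1) has $s<1000$.

Now let $\tau$ be any root of (1), and put $Q=n^{-1}\sum_{i\in O}\{1-\chi(\tau r_i)\}$. By (1) and (2),
$$|Q-(\varepsilon+a-\kappa)|\le K\nu.\tag{5}$$
Since $-2e^{-3/2}\le\chi\le1$, we have $0\le Q\le1.447\varepsilon$. Hence $a\le\kappa+0.447\varepsilon+K\nu$ and $b^3\le0.783+K\nu$. Consequently
$$1/1001\le b\le0.925,\qquad0.4\le s\le1000,\qquad c\le a\le2/3.\tag{6}$$
In particular, $\min_\tau h(\beta,\tau)\ge-1000/S$, which tends to zero as $\|\beta\|\to\infty$. The negative infimum of $h$ is therefore attained on a compact set. This proves (a).

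**Step 2: the clean observations outweigh the outliers.** Let
$$B=\sup_{u\in\mathcal U}\frac1n\sum_{i\in O}\psi(\tau r_i)x_i^\top u\ \ge0.$$
We claim that
$$B\le as-c.\tag{7}$$
Note that $as\ge0.651\,b^2\sqrt{1-b^2}$. By (4) and $|\psi|\le e^{-1/2}$,
$$B\le0.484\,\varepsilon+K\nu.\tag{8}$$

Suppose first that $0.6\le b\le0.925$. The function $b^2\sqrt{1-b^2}$ is unimodal and is at least $0.288$ at both endpoints. So $as\ge0.187$, while $B\le0.169+K\nu$. This gives (7).

Suppose next that $b\le0.6$. The inequality $e^{t^2/2}-1\ge t^2/2$ yields
$$1-\chi(t)\ge\tfrac32t^2e^{-t^2/2}\ge\tfrac32\psi(t)^2 .$$
Because $\varepsilon+(1-\varepsilon)b^3$ increases in $\varepsilon$, (5) gives $Q\le0.651b^3-0.00455+K\nu$. By Cauchy–Schwarz and (4),
$$B^2\le\tfrac23Q(0.349+K\nu)\le0.1515\,b^3-0.00105+K\nu .$$
Since $0.651^2\ge0.1515\times2.79$, we obtain
$$(as)^2-B^2\ge0.00105-0.1515f(b)-K\nu,\qquad f(b)=b^3-2.79\,b^4(1-b^2).$$

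We have $f'(b)=b^2(3-11.16b+16.74b^3)$. The cubic factor is convex on $[0,0.6]$, positive at $0$, and negative at $0.32$ and $0.6$. So $f$ is maximized on $[0,0.6]$ at a root $b_*<0.32$ of that factor. At this root,
$$f(b_*)=b_*^3(0.5-0.93b_*)\le0.32^3(0.5-0.93\times0.32)<0.0067,$$
because $b^3(0.5-0.93b)$ increases on $[0,0.4]$. Thus $(as)^2-B^2\ge3\times10^{-5}-K\nu$. As $as\le1$, this proves (7).

**Step 3: contraction.** Let $\Delta^+=\mathcal P_{\mathcal C}(\beta+\eta G)-\beta_0$. Since $\beta_0\in\mathcal C$, the projection inequality gives $\|\Delta^+\|^2\le(\Delta+\eta G)^\top\Delta^+$. If $\Delta^+\ne0$, use (3) with $u=\Delta^+/\|\Delta^+\|\in\mathcal U$. Because $\eta a\le1$,
$$\|\Delta^+\|\le(1-\eta a)\|\Delta\|+\eta\,(B+K\nu)/\tau.\tag{9}$$
This also holds trivially if $\Delta^+=0$.

Now $1/\tau\le(\|\Delta\|+\sigma)/s$. By (7), $B+K\nu\le(1-c)as$. By (6) and (8), $(B+K\nu)/s\le K(\varepsilon+\nu)$. Use the first bound on the term containing $\|\Delta\|$ and the second on the term containing $\sigma$. Since $a\ge c$, we get
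$$\|\Delta^+\|\le(1-c\eta)\|\Delta\|+K\eta\sigma(\varepsilon+\nu).$$
Iterating proves (b). At a stationary point $\Delta^+=\Delta$, so this inequality and (6) prove (c).

**Step 4: gross outliers.** At a stationary point, (9) and (c) give $\|\Delta\|\le K\sigma(B+\nu)$. Under the assumption in (d), $|\tau r_i|\ge cM-|\tau x_i^\top\Delta|$ for $i\in O$. Since $|\psi(t)|\le e^{-t^2/4}$,
$$|\psi(\tau r_i)|\le f_M(\tau x_i^\top\Delta),\qquad f_M(t)=\exp\{-(cM-|t|)_+^2/4\}.$$
Apply Lemma 5 once more, to $f_M$ and $|\cdot|$. As $\tau\|\Delta\|\le1000$, Cauchy–Schwarz and the Gaussian tail bound give $B\le K\varepsilon e^{-cM^2}+K\nu$. This proves (d). ∎

### B. Proof of Proposition 2

Write $\beta=\beta_1+\theta$. Let $h_O$ be the criterion with its sum restricted to $O$. As a function of $(\theta,\tau)$ it does not depend on $\lambda$, and
$$\mathbb Eh_O=\sqrt{2/\pi}\;\tau\big\{\kappa-\varepsilon(1+\tau^2\sigma^2+\tau^2\|\theta\|^2)^{-1/2}\big\}.$$
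This is strictly increasing in $\|\theta\|$. At $\theta=0$, its derivative in $\tau$ is proportional to $\kappa-\varepsilon(1+\tau^2\sigma^2)^{-3/2}$. So if $\varepsilon>\kappa$, there is a unique joint minimizer $(0,\tau_*)$.

Let $N=\{\|\theta\|\le\sigma\}$ in case (a), and $N=\{\|\theta\|\le\sigma\}\times[\tau_*/2,2\tau_*]$ in case (b). The minimum of $\mathbb Eh_O$ over the boundary of $N$ strictly exceeds its minimum over $N$. By Lemma 5 with $d=p$, the same is true of $h_O$ with the stated probability when $n/p$ is large.

Almost surely $x_i^\top e_1\ne0$ for all $i$. Hence $h-h_O\to0$ uniformly on $N$ as $\lambda\to\infty$. For large $\lambda$, the minimum of $h$ over $N$ is therefore attained in the interior. ∎

### C. Proof of Theorem 3

The bound $c\sigma\sqrt{d/n}$ is the usual Fano bound for clean regression over the unit ball of a $\lfloor d\rfloor$-dimensional subspace. It remains to treat $\Gamma$.

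Fix a small absolute constant $c_1$. Set $\alpha=1$ if $c_1\Gamma\ge1$, and $\alpha=c_1\sigma\Gamma$ otherwise. In both cases,
$$\delta:=\alpha/\sqrt{\alpha^2+\sigma^2}\le c_1\Gamma .$$
We construct a random problem on which the error is at least $\alpha/2$ with probability greater than $1/2$. Since $\gamma\le1+\Gamma$, this proves both assertions.

**Step 1: the constraint.** Let $v$ be uniform on the unit sphere. Put
$$\beta_0=\alpha v,\qquad\rho=\tfrac12\sqrt{d/p},\qquad D=\{\beta:\|\beta\|\le\alpha\rho\},\qquad\mathcal C=\operatorname{conv}(D\cup\{\pm\beta_0\}).$$
The cone generated by $\mathcal C-\beta_0$ is circular, with axis $-v$ and half-angle $\arcsin\rho$. Every $u\in\mathcal U$ therefore has a component orthogonal to $v$ of norm at most $\rho$. Hence $w(\mathcal U)\le1+\rho\sqrt p\le\sqrt d$.

**Lemma 6.** *For each solver call there is a unit vector $g$, not depending on $v$, such that the solvers for $\mathcal C$ and $D$ give the same answer whenever $|g^\top v|<\rho$.*

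*Proof.* Let $\beta_D$ be the answer for $D$. The points preferred to it form the set
$$A=\{\beta:F(\beta)<F(\beta_D)\}\cup\{\beta:F(\beta)\le F(\beta_D),\ \|\beta\|<\|\beta_D\|\}.$$
This set is convex and disjoint from $D$. (If $F(\beta_D)=\infty$, then $\beta_D=0$ and $A$ is the domain of $F$.) If $A$ is empty, any $g$ works.

Otherwise, separation gives a unit vector $g$ with $g^\top\beta\ge\alpha\rho$ on $A$. When $|g^\top v|<\rho$, every point of $\mathcal C$ with $g^\top\beta\ge\alpha\rho$ lies in $D$. So $A\cap\mathcal C$ is empty, and $\beta_D$ is also the answer for $\mathcal C$. ∎

The lemma extends to proximal calls. The proximal map of $\lambda$ times the norm with unit ball $\mathcal C$ is $z-\mathcal P_{\lambda\mathcal C^\circ}(z)$, where $\mathcal C^\circ=D^\circ\cap\{q:|q^\top\beta_0|\le1\}$ is the polar set. Let $g$ be the direction of $q=\mathcal P_{\lambda D^\circ}(z)$. If $q=0$ or $|g^\top v|<\rho$, then $q\in\lambda\mathcal C^\circ$, so the two projections agree.

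**Step 2: the outliers.** Put
$$\varepsilon'=\varepsilon/20,\qquad\omega_0=\sqrt2(1-\varepsilon')/\varepsilon',\qquad\omega(Y)=\omega_0e^{-Y^2/4}.$$
Draw independent pairs $(a_i,Y_i)$, independently of $v$, as follows.

* With probability $1-\varepsilon'$, take $Y_i\sim N(0,1)$ and $a_i\mid Y_i\sim N(\delta Y_i,\,1-\delta^2)$.
* With probability $\varepsilon'$, take $Y_i\sim N(0,2)$ and $a_i\mid Y_i\sim N(-\delta Y_i\,\omega(Y_i),\,1-\delta^2)$.

Set $y_i=\sqrt{\alpha^2+\sigma^2}\,Y_i$ and $x_i=a_iv+(I-vv^\top)\zeta_i$, with independent $\zeta_i\sim N(0,I_p)$. Observations of the first type follow the clean model exactly. By Markov's inequality, an adversary with budget $\varepsilon n$ can produce this sample except on an event of probability at most $1/20$.

Say that $Z$ has *variance proxy* $s^2$ if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. The Kearns–Saul inequality states that a centered Bernoulli$(\pi)$ variable has variance proxy $(1-2\pi)/\{2\log((1-\pi)/\pi)\}$ (Kearns and Saul, 1998; Berend and Kontorovich, 2013).

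Given $Y_i=Y$, the outlier indicator $E_i$ is Bernoulli with $\pi=1/(1+\omega)$, where $\omega=\omega(Y)$. Moreover,
$$a_i=-\delta Y(1+\omega)(E_i-\pi)+\sqrt{1-\delta^2}\,Z_i$$
for an independent standard normal $Z_i$. So $a_i$ is conditionally centered, with variance proxy
$$1+\delta^2Y^2\,\frac{\omega^2-1}{2\log\omega}=1+\delta^2Y^2\int_0^1\omega_0^{2x}e^{-xY^2/2}\,dx\le1+\delta^2\Big(2\omega_0+\frac{\omega_0^2}{\log\omega_0}\Big).$$
For the last inequality, split the integral at $1/2$ and use $Y^2e^{-Y^2/4}\le2$ on the upper half.

The right side is at most $1+K\delta^2/\{\varepsilon^2\log(e/\varepsilon)\}\le1+Kc_1^2d/\log T$. Take $c_1$ small and recall that $d\ge K\log T$. Then, given $y$, the $a_i$ are independent with variance proxy
$$s^2:=\frac{d}{480\log T}\ge1.\tag{10}$$
Also, $Y^2e^{-Y^2/2}\le1$ gives $\mathbb Ea_i^2\le1+\varepsilon'\omega_0^2\le41/\varepsilon$.

**Step 3: the design hides $a=(a_1,\dots,a_n)^\top$.** We have $XX^\top=aa^\top+H$, where $H$ is an $n\times n$ Wishart matrix with $p-1$ degrees of freedom, independent of $(a,y)$. For fixed $a$, the Wishart density gives
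$$\mathrm{KL}(H+aa^\top\,\|\,H)=\frac{\|a\|^2}2-\frac{p-n-2}2\,\mathbb E\log(1+a^\top H^{-1}a)\le\frac{\|a\|^4}{4(p-n-4)} .$$
Here we used $a^\top H^{-1}a\sim\|a\|^2/\chi^2_{p-n}$, the first two inverse moments of the chi-squared law, and $\log(1+x)\ge x-x^2/2$. By Pinsker's inequality, the total variation distance is at most $\|a\|^2/\sqrt p$.

A Wishart matrix $H'$ with $p$ degrees of freedom has the law of $H+\zeta\zeta^\top$ with $\zeta\sim N(0,I_n)$. Take $H'$ independent of $(a,y)$ and apply the preceding bound twice. The total variation distance between $(a,y,XX^\top)$ and $(a,y,H')$ is at most
$$(\mathbb E\|a\|^2+n)/\sqrt p\le42n/(\varepsilon\sqrt p)\le1/10 .$$

Given $(a,y)$, the joint law of $(x_1,\dots,x_n,v)$ is rotation invariant. It can therefore be generated from $(a,y,XX^\top)$ in two steps. First, take $X$ to be $(XX^\top)^{1/2}$ times a uniformly random matrix with orthonormal rows. Then set
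$$v=X^\top(XX^\top)^{-1}a+\{1-a^\top(XX^\top)^{-1}a\}_+^{1/2}\,\xi,\tag{11}$$
where $\xi$ is uniform on the unit sphere of $\ker X$.

Apply the same construction to $(a,y,H')$, and call the result the *reference experiment*. Its law of $(X,y,v)$ is within $1/10$ of the true law in total variation. In the reference experiment, $X$ is a standard Gaussian matrix independent of $(a,y)$.

With probability at least $0.99$, the smallest singular value of $X$ is at least $\sqrt p/2$. Condition on such an $X$ and on $y$, and fix a unit vector $g$. By (10), the first term of (11) contributes variance proxy $4s^2/p$ to $g^\top v$. Conditionally on $a$, the second contributes at most $1/(p-n)\le2/p$. The total is at most $6s^2/p$, so
$$\mathbb P(|g^\top v|\ge\rho\mid X,y)\le2e^{-d/(48s^2)}=2T^{-10}.\tag{12}$$

**Step 4: conclusion.** Run the wrapper with the solver for $D$. Its calls and its output $\hat\beta_D$ depend only on $(X,y)$ and its random seed. Lemma 6 assigns a unit vector to each call. Add one more unit vector whose span contains $\hat\beta_D$.

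By (12), all of these vectors satisfy $|g^\top v|<\rho$ with probability at least $0.99-2(T+1)T^{-10}\ge0.98$ in the reference experiment. In the contaminated problem, the probability is at least $0.98-0.1-0.05>1/2$.

On this event, induction over the calls shows that the run with the solver for $\mathcal C$ is identical. Hence $\hat\beta=\hat\beta_D$, and
$$\|\hat\beta-\beta_0\|\ge\alpha\sqrt{1-\rho^2}\ge\alpha/2 .$$
Averaging over $v$ gives a fixed problem with the required property. ∎

### D. Proof of Theorem 4

**Step 1: counting projections.** Each optimization minimizes an $L$-Lipschitz convex function $f$ over $U$. The set $U$ is the intersection of the unit ball with $A=(\mathcal C-\beta)/r$, and $A$ contains $0$. One projection onto $A$ costs one projection onto $\mathcal C$.

Run projected subgradient descent from $0$ on $\tilde f(u)=f(u)+L(\|u\|-1)_+$ over $A$. After $\lceil4L^2n\rceil$ steps, the average iterate $\bar u$ satisfies $\tilde f(\bar u)\le\min_Uf+n^{-1/2}$. The point $\bar u/\max(1,\|\bar u\|)$ lies in $U$, and its $f$-value is at most $\tilde f(\bar u)$.

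There are at most $2n(n+1)$ passes through step 2 of the algorithm. Since $t\le d\le n$, the total number of projections is at most $Kn^6p\,e^t\le T$.

**Step 2: a good event.** Label the selected observations $1,\dots,m$. Let $O$ be the contaminated ones, and let $x_i^\circ$ denote the covariates before contamination. The choice of $m$ and the assumption $\log T\le d$ give
$$\sqrt{d/m}+\varepsilon\sqrt\Lambda\le K\gamma.\tag{13}$$
With probability at least $9/10$, all of the following hold.

(i) $|O|\le k:=\lfloor20\varepsilon m\rfloor$, and $\|x_i^\circ\|\le L$ for all $i$.

(ii) For every index set $J$ and every $u\in\mathcal U$, we have $\sum_{i\in J}(u^\top x_i^\circ)^2\le K(d+|J|\Lambda)$.

(iii) For each of the $2n$ radii $r$ and all $\Delta\in2r\mathcal U$,
$$\frac1m\sum_{i=1}^m\big(|\sigma z_i-\Delta^\top x_i^\circ|-|\sigma z_i|\big)\ge\sqrt{2/\pi}\,\big(\sqrt{\sigma^2+\|\Delta\|^2}-\sigma\big)-Kr\sqrt{d/m}.$$

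(iv) Whenever step 2 of the algorithm terminates, for every tested $j$ and $\varsigma$, the fraction of $j$-subsets $J\subset I$ with $\max_{u\in U}\min_{i\in J}\varsigma x_i^\top u\ge M_j+1$ is less than $e^{-t}$.

The first part of (i) fails with probability at most $1/20$, by Markov's inequality. The second follows from Gaussian concentration.

For (ii), fix $J$ of size $l$. The square root of the supremum over $u$ is a 1-Lipschitz function of the covariates. By Chevet's inequality its mean is at most $K(\sqrt l+\sqrt d)$. Gaussian concentration, a union bound, and $l\log(em/l)\le l\Lambda+d$ give failure probability at most $me^{-d}$.

For (iii), each summand is a 1-Lipschitz function of $\Delta^\top x_i^\circ$ that vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) bound the exponential moments of the maximal deviation from the mean by those of $8rm^{-1/2}\sup_{u\in\mathcal U}|g^\top u|$, with $g$ standard normal. Gaussian concentration gives total failure probability at most $2ne^{-d}$.

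For (iv), condition on the past. If one of the fractions is at least $e^{-t}$, the current pass deletes nothing with probability at most $e^{-n}$. The total failure probability is at most $2n(n+1)e^{-n}$.

Since $n\ge d\ge K\log(np)$, these failure probabilities sum to less than $1/10$.

**Step 3: few clean observations are deleted.** Consider a round that starts with $\|\beta-\beta_0\|\le r$. Then $U\subset2\mathcal U-\mathcal U$, so (ii) holds on $U$ with a larger constant.

Suppose a deleted $j$-subset contained $l\ge j/2$ clean observations. Then (ii) would give
$$K_0^2(d/2+l\Lambda)\le lM_j^2\le K(d+l\Lambda),$$
which is false for large $K_0$. So every deleted subset consists mostly of outliers, and at most $2k$ of the $m$ indices lie outside $I\setminus O$. By (ii), Cauchy–Schwarz and (13), for all $u\in U$,
$$\frac1m\sum_{i\notin I\setminus O}|u^\top x_i^\circ|\le\frac Km\sqrt{k(d+k\Lambda)}\le K\gamma.\tag{14}$$

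**Step 4: the retained outliers have little leverage.** Fix $u\in U$ and a sign $\varsigma$. Let $A_l$ be the $l$-th largest value of $\varsigma x_i^\top u$ over $i\in I$, and put
$$j=\min\{l,\lfloor t/\log(em/l)\rfloor\}.$$
Then $1\le j\le\min(t,|I|)$, because $t\ge\log(em)$. The fraction of $j$-subsets of $I$ that lie within the top $l$ indices is at least
$$\binom lj\Big/\binom mj\ge\Big(\frac l{em}\Big)^j\ge e^{-t}.$$
By (iv), it follows that
$$A_l<M_j+1\le K\Big\{\sqrt{d/l}+\sqrt{d\log(em/l)/t}+\sqrt\Lambda\Big\}.$$
Summing over $l\le\min(k,|I|)$ and both signs gives
$$\frac1m\sum_{i\in I\cap O}|x_i^\top u|\le K\Big\{\sqrt{\varepsilon d/m}+\varepsilon\sqrt{d\log(e/\varepsilon)/t}+\varepsilon\sqrt\Lambda\Big\}\le K\gamma.\tag{15}$$

**Step 5: the radius halves.** Let $u_0=(\beta_0-\beta)/r$, which lies in $U$. Let $u$ be the approximate minimizer of $F$, and let $\Delta=r(u-u_0)\in2r\mathcal U$ be the new error. Then $F(u)-F(u_0)\le n^{-1/2}\le\gamma$.

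In this difference, remove the terms indexed by $I\cap O$ and insert the clean terms for all indices outside $I\setminus O$. By (14) and (15), applied to both $u$ and $u_0$, this changes the difference by at most $K\gamma$. The result is $1/r$ times the left side of (iii). Therefore $\sqrt{\sigma^2+\|\Delta\|^2}\le\sigma+K\gamma r$, and
$$\|\Delta\|^2\le2K\gamma r\sigma+K^2\gamma^2r^2 .$$
Since $\gamma\le c$, this is at most $r^2/4$ whenever $r\ge K_1\sigma\gamma$, for a suitable absolute constant $K_1$.

Initially $\|\mathcal P_{\mathcal C}(0)-\beta_0\|\le\|\beta_0\|\le1$. By induction, $\|\beta-\beta_0\|\le r$ holds at the start of every round, up to and including the first with $r<K_1\sigma\gamma$. From then on the moves have total length at most $2r$, so the final error is at most $3K_1\sigma\gamma$. If there is no such round, the final error is at most $2^{-2n}\le\sigma\gamma$. ∎
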